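# Offline Reinforcement Learning with Unregularized Realizability and All-policy Concentrability

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal-dual methods for offline reinforcement learning (RL) model a value function and a density ratio. Their realizability-only guarantees concern regularized versions of these functions, or need a further condition such as an action gap or a positive lower bound on the ratio. What can be learned from the plain pair, the optimal value function and the density ratio of an optimal policy, if the data cover *every* policy?

We determine the minimax error up to a universal constant factor. With concentrability $C$ and discount $\gamma$, error of order $\epsilon$ takes
$$\left(\frac{C^2}{\epsilon\log^2(1/\epsilon)}\right)^{\log(1/\epsilon)/\log(1/\gamma)}$$
samples, apart from a factor logarithmic in the class sizes. Learning is therefore possible with no dependence on the number of states, but the best error after $n$ samples is $\exp(-(1+o(1))\sqrt{\log(1/\gamma)\log n})$. The cost remains exponential in the horizon when the data distribution is the occupancy of a known behavior policy.

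## 1 Introduction

Offline RL seeks a good policy from a fixed set of transitions. A realizable value function is not enough for this task, even if the data cover all policies (Foster et al., 2022). Zhan et al. (2022) obtained polynomial sample complexity by realizing a density ratio as well.

The two functions in their main theorem solve a *regularized* linear program, so they change with the regularizer and the target accuracy. One would prefer to model the optimal value function $V^*$ and the ratio $w^*=d^{\pi^*}/d^D$ between an optimal occupancy and the data distribution. For this pair, Zhan et al. (2022, Section 4.5) prove an $n^{-1/2}$ rate under a coverage condition with two parts:

- **(Ceiling)** $d^\pi(s)/d^D(s)$ is bounded above for all policies and states.
- **(Floor)** $d^{\pi^*}(s)/d^D(s)$ is bounded away from zero at all states.

The ceiling is the classical all-policy concentrability assumption. The floor is less natural. It asks the optimal policy to visit everything in the dataset, so it can be destroyed by logging additional states. We ask:

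> ***How many samples does the unregularized pair need once the floor is removed?***

The answer is finite and superpolynomial, and we find it up to a constant rescaling of the accuracy (Table 1).

1. Section 4.1 gives a guarantee independent of the number of states, with no regularization, gap, floor or completeness.
2. Section 4.2 gives a matching lower bound for all learners, using three actions, four value functions and two ratios.
3. Section 4.3 gives an exponential lower bound for data generated by a behavior policy.
4. Section 4.4 treats an unknown behavior policy, and Section 4.5 shows that the floor cannot replace the ceiling.

**Table 1.** Sample complexity for error $\epsilon$. The function $N$ is the expression in the abstract.

| Realizable | Other conditions | Samples | Reference |
|---|---|---|---|
| $Q^*$ | ceiling | grows with $\lvert\mathcal S\rvert$ | Foster et al. (2022) |
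| regularized pair | single-policy coverage | polynomial | Zhan et al. (2022) |
| $Q^*,w^*$ | single-policy coverage, gap | polynomial, depends on gap | Chen and Jiang (2022) |
| $V^*,w^*$ | ceiling, floor | polynomial | Zhan et al. (2022) |
| $V^*,w^*$ | ceiling | $N(\Theta(\epsilon))$ | **Theorems 1 and 2** |
| $V^*,w^*$ | single-policy coverage, floor | grows with $\lvert\mathcal S\rvert$ | **Proposition 2** |

### 1.1 Related works

**Lower bounds.** Foster et al. (2022) hide a random subset inside a large set of states. The optimal ratio would reveal that subset, so their bound does not apply when a small class realizes it. Jia et al. (2024) prove exponential lower bounds for policy evaluation from policy-generated data with a realizable value function. Mao et al. (2024) give generic lower bounds through model realizability. Liu et al. (2026) show hardness under partial coverage even with Bellman completeness.

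We borrow several devices from these works. The hidden subsets and the terminal gadget of Theorem 2 come from Foster et al. The terminal gadget of Theorem 3 follows the idea of Jia et al. that aggregating states can destroy coverage. A near-tie that leads to an unanswerable choice appears in Example 1 of Zhan et al. and in Liu et al. Our new component is a corridor that attaches such gadgets to an MDP while keeping $w^*$ realizable and all policies covered. To our knowledge, no superpolynomial lower bound was known under these assumptions together.

**Marginalized importance sampling.** Xie and Jiang (2020) realize the ratios of all candidate policies. Results with a constant number of realizable functions use regularization, a gap, a margin or curvature of the action set (Zhan et al., 2022; Chen and Jiang, 2022; Ozdaglar et al., 2023; Uehara et al., 2023; Liu et al., 2026), or coverage stronger than the ceiling (Xie and Jiang, 2021). Rashidinejad et al. (2022) and Ozdaglar et al. (2023) identify validity of the learned occupancy as the main issue in unregularized methods. For evaluating a fixed policy, van der Laan and Kallus (2026) use log-ratios as test functions. We also build a test function from the ratio, namely its clipped reciprocal.

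## 2 Preliminaries

**Markov decision process (MDP).** We consider a finite MDP $(\mathcal S,\mathcal A,P,r,\gamma,\mu_0)$ with deterministic rewards in $[0,1]$ and $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$ and $\kappa=\log(1/\gamma)$, so that $1/H\le\kappa\le\min\{1,2/H\}$. We do not require $\mu_0$ to have full support (see Appendix C.3).

Policies are stationary and may randomize. The occupancy of $\pi$ is $d^\pi(s,a)=(1-\gamma)\sum_t\gamma^t\Pr_\pi(s_t=s,a_t=a)$, and its return is $J(\pi)=\mathbb E_{d^\pi}[r]$. Fix an optimal policy $\pi^*$ and write $g(s,a)=V^*(s)-Q^*(s,a)\ge0$.

We use the flow identity and the performance difference lemma (Kakade and Langford, 2002). For every $\pi$ and $\phi:\mathcal S\to\mathbb R$,
$$(1-\gamma)\mathbb E_{\mu_0}[\phi]+\gamma\mathbb E_{d^\pi}[\phi(s')]=\mathbb E_{d^\pi}[\phi(s)],\tag{1}$$
$$V^*(s)-V^\pi(s)=\mathbb E_\pi\Big[\sum_t\gamma^tg(s_t,a_t)\,\Big|\,s_0=s\Big].\tag{2}$$
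Here and below $s'\sim P(\cdot|s,a)$.

**Offline RL.** The learner receives $n$ i.i.d. tuples $(s_i,a_i,r_i,s_i')$ with $(s_i,a_i)\sim d^D$, and $n$ independent states $s_{0,i}\sim\mu_0$. It is given finite classes $\mathcal V$ and $\mathcal W$. Except in Section 4.4, it knows the behavior policy $\pi_D(a|s)=d^D(a|s)$. We set $w^*=d^{\pi^*}/d^D$, with $0/0=0$.

## 3 Algorithm: Screened PRO-RL

The unregularized version of the PRO-RL algorithm of Zhan et al. (2022) uses the Lagrangian
$$L(v,w)=(1-\gamma)\mathbb E_{\mu_0}[v]+\mathbb E_{d^D}\big[w(s,a)(r+\gamma v(s')-v(s))\big].$$
A candidate $w$ determines a state ratio and a policy,
$$\bar w(s)=\sum_a\pi_D(a|s)w(s,a),\qquad \pi_w(a|s)=\frac{\pi_D(a|s)w(s,a)}{\bar w(s)},$$
where $\pi_w$ is uniform if $\bar w(s)=0$.

We add one scalar test per candidate. Given a threshold $\eta>0$, let $u_w=\max\{\bar w,\eta\}$ and
$$F(w)=(1-\gamma)\mathbb E_{\mu_0}\Big[\frac1{u_w(s)}\Big]+\gamma\,\mathbb E_{d^D}\Big[\frac{w(s,a)}{u_w(s')}\Big].$$
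Let $\hat L$ and $\hat F$ be the corresponding sample averages. The algorithm solves
$$\textbf{Screened PRO-RL:}\qquad \hat w\in\mathop{\arg\max}_{w\in\mathcal W:\ \hat F(w)\le2}\ \min_{v\in\mathcal V}\hat L(v,w)$$
and returns $\hat\pi=\pi_{\hat w}$. If no candidate passes, it returns any policy.

**Why screening?** The Lagrangian charges a bad action in proportion to its weight. It therefore says little about states where $\bar w$ is small, although $\pi_w$ may visit them often. For example, if $\mathcal V=\{V^*\}$, then $w\equiv0$ ties with $w^*$ even with infinite data; Rashidinejad et al. (2022) discuss this kind of failure. The quantity $F(w)$ measures how sharply the weight falls along transitions, and bounding it limits how soon $\pi_w$ can reach states of small weight.

## 4 Main results

### 4.1 Learning without a floor

**Assumption 1 (All-policy concentrability).** $d^\pi(s)\le C\,d^D(s)$ for all $\pi$ and $s$.

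**Assumption 2 (Realizability).** $V^*\in\mathcal V$ and $w^*\in\mathcal W$.

**Assumption 3 (Boundedness).** $0\le v\le H$ for all $v\in\mathcal V$, and $0\le w\le C$ for all $w\in\mathcal W$.

**Definition 1.** For $\epsilon\in(0,1/e]$ and $\ell=\log(1/\epsilon)$, let
$$N(\epsilon)=\Big(\frac{C^2}{\epsilon\,\ell^2}\Big)^{\ell/\kappa}.$$
For a failure probability $\delta$, let $\iota=\log(4|\mathcal V||\mathcal W|/\delta)$.

**Theorem 1 (Upper bound).** Suppose Assumptions 1–3 hold with $C\ge4$. Fix $\epsilon\in(0,1/e]$ and set $\eta=N(\epsilon)^{-1/2}$. If
$$n\ge 18\,C^4H^2\epsilon^{-2}\,N(\epsilon)\,\iota,$$
then with probability at least $1-\delta$, Screened PRO-RL satisfies $J(\pi^*)-J(\hat\pi)\le36\epsilon$.

The proof is in Section 5. The bound does not involve $|\mathcal S|$, so one unregularized ratio does remove the barrier of Foster et al. (2022).

### 4.2 A matching lower bound

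Our hard instances satisfy the stronger, state-action form of Assumption 1:
$$d^\pi(s,a)\le C\,d^D(s,a)\quad\text{for all }\pi,s,a.\tag{3}$$

**Theorem 2 (Lower bound).** Let $C\ge54$, $\epsilon\in(0,1/e]$ and $n\le N(\epsilon)$. There is a family of instances satisfying (3) and Assumptions 2–3, with common $\mathcal S,\mathcal A,\mu_0,\pi_D,\mathcal V,\mathcal W$ and
$$|\mathcal A|=3,\qquad|\mathcal V|=4,\qquad|\mathcal W|=2,$$
such that every learner, on some instance, has $J(\pi^*)-J(\hat\pi)>10^{-5}\epsilon$ with probability at least $1/5$.

*Proof sketch.* The learner chooses between two corridors of length about $\ell/\kappa$. In the data, both appear to eject the agent long before the end. This is true of the optimal corridor, which is why $w^*$ is simple. The other corridor keeps the agent on a hidden subset of states and delivers it to a choice that the data cannot resolve. The values of the two corridors can be ordered either way by perturbing one transition law by less than $N(\epsilon)^{-1/2}$. The full proof is in Appendices B and C.1. ∎

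**Remark 1.** A class of four functions also realizes $Q^*$ in these instances. The optimal action is unique wherever the actions differ, so the difficulty does not come from tie-breaking. The gap at the initial state is tiny, which reconciles the theorem with gap-dependent upper bounds.

The polynomial factor in Theorem 1 can be absorbed by changing $\epsilon$ by a constant factor. This gives the next two corollaries, which are proved in Appendix D.

**Corollary 1 (Sample complexity).** Let $C\ge54$ and $\epsilon\le10^{-6}$. Under Assumptions 1–3, $N(10^{-5}\epsilon)\,\iota$ samples suffice for error $\epsilon$ with probability $1-\delta$. With at most $N(10^{5}\epsilon)$ samples, no learner guarantees error $\epsilon$ with probability above $4/5$.

**Corollary 2 (Minimax rate).** Fix $C\ge54$, $\gamma$ and $K\ge4$. Let $R_n$ be the minimax expected error under Assumptions 1–3 with $|\mathcal V|,|\mathcal W|\le K$. For all sufficiently large $n$,
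$$R_n=\Theta\left(\frac{C}{\sqrt{\kappa\log n}}\;e^{-\sqrt{\kappa\log n}}\right),$$
where the implied constants are universal.

**Comparison with the regularized pair.** Zhan et al. (2022) attain error $O(n^{-1/6})$ when the regularized pair is realizable. With the unregularized pair, no power of $n$ is attainable, even at $\gamma=1/2$ and $C=54$. The benefit of regularization thus lies in the information carried by the realized functions, and no better algorithm can recover it from $(V^*,w^*)$.

### 4.3 Data generated by a behavior policy

The data in Theorem 2 include states that no policy reaches. The exponential dependence on the horizon does not rely on this.

**Theorem 3.** Let $m\ge2$ be an integer, $C\ge2048m^3$, and
$$n\le\frac1{100}\Big(\frac{C}{256m^3}\Big)^{m/3}.$$
Then the conclusion of Theorem 2 holds with $\gamma^{2m}$ in place of $\epsilon$, for a family in which $d^D=d^{\pi_D}$.

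The proof is in Appendix C.2.

**Remark 2.** Take $H=m$ and $C=2048H^3$. Then $\gamma^{2m}\ge1/16$, so a fixed constant accuracy needs more than $2^H/100$ samples.

### 4.4 Policy extraction without the behavior policy

Under (3), the algorithm needs neither $\pi_D$ nor a policy class.

**Proposition 1.** Suppose (3) holds. Theorem 1 remains true if the algorithm uses $\bar w(s)=\max_aw(s,a)$ and the deterministic policy $\pi_w(s)\in\arg\max_aw(s,a)$.

Section 5 proves both versions together.

### 4.5 A floor without a ceiling

The other half of the coverage condition of Zhan et al. gives no guarantee by itself.

**Proposition 2.** For every $n$ there is a family with common $\pi_D$ and common classes of sizes $|\mathcal V|=1$ and $|\mathcal W|=3$, satisfying Assumptions 2–3 with $C=3$ and $d^{\pi^*}(s)=d^D(s)$ for all $s$, on which every learner has worst-case expected error at least $\gamma^2/7$.

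The proof is in Appendix E.

## 5 Analysis of Screened PRO-RL (Theorem 1)

### 5.1 Intuition: the weight cannot fall quickly

The Lagrangian certifies the actions of $\hat\pi$ as long as the weight exceeds $\eta$. It remains to show that the weight takes many steps to fall to $\eta$, so that discounting covers the rest. Screening and concentrability allow a fall by a factor of roughly $C\gamma^{-t}$ at time $t$. Over $m$ steps these factors multiply to about $C^m\gamma^{-m^2/2}$. Equating this with $1/\eta\approx\sqrt n$, and $\gamma^m$ with $\epsilon$, gives the form of $N(\epsilon)$.

### 5.2 Preparation: what the selected weight satisfies

We use only two properties of $\bar w$ and $\pi_w$:
$$d^{\pi_w}(s,a)\,\bar w(s)\le C\,d^D(s,a)\,w(s,a),\qquad \mathbb E_{d^D}\Big[\frac{w(s,a)}{u_w(s)}\Big]\le1.\tag{4}$$
For the definitions in Section 3, the first follows from $\pi_w\bar w=\pi_Dw$ and Assumption 1, and the second from averaging over $a$. For those in Proposition 1, the first follows from (3) and $w(s,\pi_w(s))=\bar w(s)$, and the second holds pointwise.

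**Lemma 1.** Under the conditions of Theorem 1, with probability at least $1-\delta$,
$$F(\hat w)\le3\qquad\text{and}\qquad\mathbb E_{d^D}[\hat wg]\le\epsilon\eta/C.$$

*Proof.* Pair $s_{0,i}$ with the $i$th transition. The summands of $\hat L$ lie in an interval of length $3CH$, and those of $\hat F$ lie in $[0,C/\eta]$. Put $\epsilon_{\rm stat}=3CH\sqrt{\iota/(2n)}$, which is at most $\epsilon\eta/(2C)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
$$|\hat L-L|\le\epsilon_{\rm stat}\ \text{ on }\mathcal V\times\mathcal W,\qquad|\hat F-F|\le\epsilon_{\rm stat}/\eta\le1\ \text{ on }\mathcal W.$$

Identity (1) with $\pi=\pi^*$ and $\phi=1/u_{w^*}$, together with (4), gives $F(w^*)\le1$. Hence $w^*$ passes the screen, and $F(\hat w)\le3$.

The rest is the saddle-point argument of Zhan et al. By (1), $L(v,w^*)=J(\pi^*)$ for every $v$. Therefore
$$J(\pi^*)-\mathbb E_{d^D}[\hat wg]=L(V^*,\hat w)\ge\min_v\hat L(v,\hat w)-\epsilon_{\rm stat}\ge\min_v\hat L(v,w^*)-\epsilon_{\rm stat}\ge J(\pi^*)-2\epsilon_{\rm stat}.\qquad∎$$

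### 5.3 Proof of Theorem 1

Fix $w$, run $\pi_w$ from $\mu_0$, and let $\tau=\inf\{t\ge0:\bar w(s_t)\le\eta\}$, with $\gamma^\infty=0$.

**Bounding the loss by the escape time.**

**Lemma 2.** $J(\pi^*)-J(\pi_w)\le\frac C\eta\mathbb E_{d^D}[wg]+\mathbb E[\gamma^\tau]$.

*Proof.* Average (2) over $\mu_0$, multiply by $1-\gamma$, and split the sum at $\tau$. Before $\tau$ we have $\bar w(s_t)>\eta$. By (4), these terms contribute at most
$$\eta^{-1}\mathbb E_{d^{\pi_w}}[\bar wg]\le(C/\eta)\,\mathbb E_{d^D}[wg].$$
By the Markov property and (2), the remaining terms contribute $(1-\gamma)\mathbb E[\gamma^\tau(V^*-V^{\pi_w})(s_\tau)]\le\mathbb E[\gamma^\tau]$. ∎

**Bounding $\mathbb E[\gamma^\tau]$.** This is the main step.

**Lemma 3.** If $C\ge4$, $\eta=N(\epsilon)^{-1/2}$ and $F(w)\le3$, then $\mathbb E[\gamma^\tau]\le35\epsilon$.

*Proof.* Define
$$X_0=\frac1{u_w(s_0)},\qquad X_t=\frac{\bar w(s_{t-1})}{u_w(s_t)}\ \ (t\ge1),\qquad Y=\frac{1-\gamma}C\sum_{t\ge0}\gamma^tX_t.$$
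By (4),
$$C\,\mathbb E[Y]=(1-\gamma)\mathbb E_{\mu_0}\Big[\frac1{u_w}\Big]+\gamma\,\mathbb E_{d^{\pi_w}}\Big[\frac{\bar w(s)}{u_w(s')}\Big]\le C\,F(w),$$
so $\mathbb E[Y]\le3$.

Suppose $\tau<\infty$, and put $m=\tau+1$ and $x=\kappa m$. We have $u_w(s_t)=\bar w(s_t)$ for $t<\tau$ and $u_w(s_\tau)=\eta$. The product $X_0\cdots X_\tau$ thus telescopes to $1/\eta$. The AM–GM inequality gives
$$Y\ge\frac{(1-\gamma)m}C\,\gamma^{(m-1)/2}\eta^{-1/m}\ge\frac x{2C}\exp\Big(-\frac x2+\frac{\Phi(\ell)}x\Big),\tag{5}$$
where
$$\Phi(\ell):=\kappa\log(1/\eta)=\ell\log(C/\ell)+\ell^2/2.$$

If $x\ge\ell$, then $\gamma^m\le\epsilon$. Otherwise let $y=\ell/x-1>0$. From (5),
$$\log\frac{\gamma^m}{2\epsilon Y}\le\ell-\frac x2+\log\frac Cx-\frac{\Phi(\ell)}x=y\log\frac\ell C+\log(1+y)-\frac{\ell y^2}{2(1+y)}\le y\log\frac{e\ell}4-\frac{\ell y^2}{2(1+y)}.$$
For $y\ge1$, the right side is at most $0$, because $\log(e\ell/4)\le\ell/4$. For $y\le1$, it is at most $y\sqrt\ell-\ell y^2/4\le1$.

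In every case, including $\tau=\infty$, we obtain $\gamma^{\tau+1}\le\epsilon(1+2eY)$. Taking expectations and using $\gamma\ge1/2$ gives $\mathbb E[\gamma^\tau]\le2(1+6e)\epsilon\le35\epsilon$. ∎

On the event of Lemma 1, Lemmas 2 and 3 give $J(\pi^*)-J(\hat\pi)\le\epsilon+35\epsilon$. This proves Theorem 1 and Proposition 1.

## A Discussion

The lower bounds use classes of constant size, so they do not address the factor $\log|\mathcal V||\mathcal W|$. They concern independent transitions and make no claim about trajectory data. When $d^D=d^{\pi_D}$, Theorem 3 rules out polynomial sample complexity but does not identify the exact rate. We have not optimized the numerical constants or studied the computational cost of screening.

## B The lower-bound construction

### B.1 Hiding two copies of a state

Start with a small MDP, the *skeleton*, with kernel $\bar P$, optimal value $\bar V$ and data distribution $\bar\mu(x)\pi_D(a|x)$. To *split* a state $x$, replace it by a marked and an unmarked copy with the same rewards. Choose $\lambda_x\in(0,1)$ and laws $P_1(\cdot|x,a)$ on skeleton states such that, for every $a$,
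$$\lambda_xP_1(\cdot|x,a)\le\bar P(\cdot|x,a)\ \text{ entrywise},\qquad P_1\bar V(x,a)=\bar P\bar V(x,a).\tag{6}$$

The marked copy draws its next skeleton state from $P_1$. The unmarked copy uses $P_0=(\bar P-\lambda_xP_1)/(1-\lambda_x)$. A *landing rule*, which is a function of the skeleton transition $(x,a,x')$, specifies which copy of $x'$ is entered. The data put mass $\lambda_x\bar\mu(x)$ on the marked copy and the rest on the unmarked copy.

**Lemma 4.** The split MDP has the same $V^*$ and $Q^*$ as the skeleton. Once the marks are erased, its samples have the law of skeleton samples.

*Proof.* By (6), $P_0$ is a probability law and $P_0\bar V=P_1\bar V=\bar P\bar V$. So $\bar V$ solves the Bellman optimality equation for any landing rule. The second claim is the identity $\lambda_xP_1+(1-\lambda_x)P_0=\bar P$. ∎

Next fix a set of skeleton states containing all split ones, and replace each by a *block* of $2M$ labels. The block of a split state is divided uniformly at random into two *cells* of size $M$, one for each copy. Any other block is a single cell. A label inherits the rewards and transitions of its copy. Each entry into a cell selects a uniform label, and data mass is spread uniformly over the cell. Each outcome of the random partition is one instance.

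This step preserves optimal values. Under any policy, occupancy is uniform within each cell, and the cell occupancies are those of the cell-averaged policy in the split MDP. The step therefore also preserves bounds on $d^\pi(s)/d^D(s)$ and the property $d^D=d^{\pi_D}$.

**Lemma 5.** Fix a list of at most $T$ copies and draw an independent uniform label from the cell of each. Averaged over the partition, the result is within total variation $T^2/M$ of independent uniform draws from the corresponding blocks.

*Proof.* In either experiment, some label repeats with probability at most $T^2/(2M)$. Both laws are invariant under permutations within each block. Conditioned on no repeat, both are thus uniform over lists of distinct labels. ∎

### B.2 Two corridors

The actions are $0,1,2$. There are four hypotheses $(\theta,\sigma)\in\{1,2\}^2$. Two absorbing states $\top$ and $\bot$ have rewards $1$ and $0$. All non-absorbing states have reward $1/2$.

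Put $U=2(1-\gamma)V^*-1$, so that $U(\top)=1$ and $U(\bot)=-1$. At a non-absorbing state, call $\gamma PU(s,a)$ the *score* of action $a$. Then $U(s)$ is the largest score, and (2) becomes
$$J(\pi^*)-J(\pi)=\frac12\,\mathbb E_\pi\sum_{t:\ s_t\text{ non-absorbing}}\gamma^t\big(U(s_t)-\gamma PU(s_t,a_t)\big).\tag{7}$$

To *advance with probability $q$* means to move to the next state of a line with probability $q$, and otherwise to $\top$ or $\bot$ with equal probability. Fix $q_1,\dots,q_m\in(0,1/2]\cup\{1\}$, and set $p=1/100$ and $\xi=p\prod_jq_j$. The skeleton has four parts.

- **Start.** The initial state is $o$. Action $k\in\{1,2\}$ advances to $c_{k,1}$ with probability $p$. For $k=\theta$, we also shift probability $\xi$ from $\bot$ to $\top$. Action $0$ will have the same transitions under all hypotheses and score at most $-1/4$.
- **Corridors.** At $c_{k,j}$, for $1\le j\le m$, every action advances with probability $q_j$. Write $z_k=c_{k,m+1}$. Corridor $3-\theta$ is the *decoy*.
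- **Decisions.** At $z_k$, action $0$ moves to $\top$ or $\bot$ with equal probability. Action $b\in\{1,2\}$ enters tail $(k,b)$.
- **Tails.** Tail $(k,b)$ is a line ending in an absorbing state $h_{k,b}$. It depends on the hypothesis only through the reward at $h_{k,b}$. Entering tail $(3-\theta,\sigma)$ will have a score $\Delta\in(0,1]$, and entering any other tail will have score at most $0$.

On corridor $\theta$ we have $U=0$. On the decoy, the values $U_j=U(c_{3-\theta,j})$ satisfy $U_{m+1}=\Delta$ and $U_j=\gamma q_jU_{j+1}$. At $o$, action $\theta$ has score $2\gamma\xi$ and action $3-\theta$ has score at most $\gamma\xi$. We may thus take $\pi^*$ to choose $\theta$ at $o$ and $0$ at $z_\theta$, and to be uniform where all actions coincide.

Split each decoy state with $q_j\le1/2$, using some fraction $\lambda\le q_j$. Its marked copy moves forward with probability
$$\rho_j=\frac{1+q_jU_{j+1}}{1+U_{j+1}}\ge\frac12$$
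and otherwise moves to $\bot$. Condition (6) holds because
$$\lambda\rho_j\le q_j,\qquad\lambda(1-\rho_j)\le\frac14\le\frac{1-q_j}2,\qquad\rho_jU_{j+1}-(1-\rho_j)=q_jU_{j+1}.$$

Transitions along the decoy, and into it under action $3-\theta$, land on marked copies. When $q_j=1$, the state is unsplit and $\rho_j=1$. An agent entering the decoy by action $3-\theta$ therefore reaches its end with probability
$$\prod_{j=1}^m\rho_j\ge\prod_{j=1}^m\frac{1+U_j}{1+U_{j+1}}\ge\frac12.\tag{8}$$
In the skeleton, which is all that the data reveal, this probability is only $\prod_jq_j$.

We will also split some non-absorbing tail states. Their marked copies *cash out*: under action $a$ they move to $\top$ with probability $(1+\bar PU(x,a))/2$, and otherwise to $\bot$. This gives the second condition in (6).

Under every hypothesis, we replace all $c_{k,j}$ with $j\le m$, and all non-absorbing tail states, by blocks with $M=400n^2$.

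**Lemma 6.** Suppose that $\bar\mu$ and $\pi_D$ are the same under all hypotheses and cover $\pi^*$, that all splits satisfy (6), and that
$$n\prod_jq_j^2\le1,\qquad n\sum_{k,b}\bar\mu(h_{k,b})\le\frac1{50}.$$
Then fixed classes with $|\mathcal V|=4$ and $|\mathcal W|=2$ realize every instance. Every learner, on some instance, has error at least $\gamma^{m+1}\Delta/1600$ with probability at least $1/5$.

*Proof. Realizability.* By Lemma 4, $V^*$ and $Q^*$ depend on the instance only through $(\theta,\sigma)$. The policy $\pi^*$ visits no split state, so $w^*$ depends only on $\theta$.

*Loss.* Write $k=3-\theta$ and
$$Z_{\theta,\sigma}(\pi)=\pi(0|o)+\pi(k|o)\big(1-\pi(\sigma|z_k)\big).$$
Action $0$ at $o$ loses score at least $1/4$. By (8), the agent is at $z_k$ at time $m+1$ with probability at least $\pi(k|o)p/2$. There, any action other than $\sigma$ loses score at least $\Delta$. For every partition, (7) gives
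$$J(\pi^*)-J(\pi)\ge\frac{p\gamma^{m+1}\Delta}4\,Z_{\theta,\sigma}(\pi).$$
The four values $Z_{\theta,\sigma}(\pi)$ sum to at least $1$, so one of them is at least $1/4$.

*Indistinguishability.* Define a reference law for the data as follows. Sample from the skeleton with the shift removed and all rewards at the states $h_{k,b}$ set to $1/2$, then attach independent uniform labels.

For each hypothesis, the data law averaged over partitions is within total variation $1/20$ of this reference:

- By Lemmas 4 and 5, replacing the labels costs at most $4n^2/M=1/100$.
- Replacing the rewards costs at most $1/50$.
- The shift has $\chi^2$-divergence at most $4\xi^2/(1-p)\le5\xi^2$ per sample. By Pinsker's inequality, removing it costs at most $\sqrt{5n\xi^2/2}\le1/50$.

Under the reference law, some $(\theta,\sigma)$ has $Z_{\theta,\sigma}(\hat\pi)\ge1/4$ with probability at least $1/4$. Under that hypothesis the probability is at least $1/5$ on average over partitions, and hence for some partition. ∎

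## C Proofs of Theorems 2 and 3

### C.1 Proof of Theorem 2

**Parameters.** Let $m=\lceil\ell/\kappa\rceil$. Then $\gamma\epsilon\le\gamma^m\le\epsilon$ and $m(1-\gamma)\le2\ell$. Set $q_j=\ell\gamma^j/(2C)$ if this is at most $1/2$, and $q_j=1$ otherwise. In both cases $q_j\le\ell\gamma^j/C$. Since $\ell\sqrt\epsilon\le C$,
$$\prod_jq_j\le\Big(\frac{\ell\gamma^{(m+1)/2}}C\Big)^m\le\Big(\frac{\ell\sqrt\epsilon}C\Big)^m\le N(\epsilon)^{-1/2}.$$
Action $0$ at $o$ moves to $\bot$.

**Tails.** Tail $(k,b)$ has one non-absorbing state $y_{k,b}$, where every action advances to $h_{k,b}$ with probability $1/3$. The reward at $h_{3-\theta,\sigma}$ is $1$, and the other three rewards are $0$. Thus $\Delta=\gamma^2/3$.

Split all four states $y_{k,b}$ with $\lambda=1/2$, and let every entry land on the marked copy. The cash-out probabilities are at most $2/3$, so (6) holds. No policy can now reach any $h_{k,b}$.

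**Data.** Let $\pi_D$ be uniform, and put
$$\bar\mu(c_{k,j})=\frac1{8m}+\frac{(1-\gamma)\gamma^{j-1}}8\qquad(1\le j\le m).$$
These masses total at most $1/2$. Give mass $1/18$ to each of $o,z_1,z_2,\top,\bot$ and the four states $y_{k,b}$, and add the remainder to $\top$. The states $h_{k,b}$ have mass zero.

**Concentrability.** It suffices to bound all state ratios by $C/3$.

- At $o,z_1,z_2,\top,\bot$, the ratio is below $18$.
- A marked $y_{k,b}$ has occupancy below $1/2$ and data mass $1/36$, so its ratio is below $18$.
- The occupancy of $c_{k,j}$ is at most $p(1-\gamma)\gamma^j$. If it is unsplit, its ratio is at most $8p$. If it is split, the ratio at its marked copy is at most
$$\frac{8m\,p(1-\gamma)\gamma^j}{q_j}=\frac{16pCm(1-\gamma)}\ell\le0.32\,C.$$
- Unmarked copies and the states $h_{k,b}$ are unreachable.

This proves (3), which also gives $w^*\le C$. Lemma 6 applies and gives error at least $\gamma^{m+3}/4800\ge\epsilon/76800>10^{-5}\epsilon$. ∎

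### C.2 Proof of Theorem 3

**Parameters.** Put $q=(256m^3/C)^{1/3}\le1/2$ and $\omega=q/(4m)$, and let every $q_j=q$. Action $0$ at $o$ moves to each $c_{k,j}$ with $j\le m$ with probability $1/(8m)$, and to $\bot$ with probability $3/4$. Its score is at most $-\gamma/2\le-1/4$. It lands on unmarked copies.

**Tails.** Each tail has states $y_1,\dots,y_m$, followed by its absorbing state. Action $0$ is *fast* and advances with probability $1-1/m$. Actions $1$ and $2$ are *slow* and advance with probability $q$. The reward at $h_{3-\theta,\sigma}$ is $1$, and the other three rewards are $1/2$.

Since $U\ge0$ on the tails, the fast action is optimal. Three tails have score $0$, and
$$\Delta=\gamma^{m+1}(1-1/m)^m\ge\gamma^{m+1}/4.$$
Split $y_2,\dots,y_m$ in all tails. Fast actions land on marked copies, and slow actions land on unmarked copies.

**Data.** At $o$, let $\pi_D$ take each of actions $1,2$ with probability $\omega$. In the tails, it takes the fast action with probability $\omega$ and each slow action with probability $(1-\omega)/2$. It is uniform elsewhere.

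Let $\bar\mu$ be the occupancy of $\pi_D$ in the skeleton. It is the same under all hypotheses, because $\pi_D(1|o)=\pi_D(2|o)$. For each split state $x$, let $\lambda_x$ be the share of its inflow that the landing rule assigns to the marked copy.

**Validity of the splits.** Each corridor state receives inflow $I=\gamma(1-\gamma)(1-2\omega)/(8m)$ from action $0$ at $o$. Its remaining inflow $I_j$ satisfies
$$I_1=\gamma(1-\gamma)\omega p\le qI,\qquad I_{j+1}=\gamma q(I+I_j).$$
By induction $I_j\le qI/(1-q)$. Hence $\lambda=I_j/(I+I_j)\le q$, as required in Appendix B.2.

In a tail, $\lambda\le\omega/((1-\omega)q)\le1/(2m)$. Every skeleton action there reaches each of $\top,\bot$ with probability at least $1/(2m)$. So (6) holds.

By the choice of $\lambda_x$ and the identity $\lambda_xP_1+(1-\lambda_x)P_0=\bar P$, the data distribution satisfies the flow equations of $\pi_D$ in the split MDP. These equations have a unique solution, so $d^D=d^{\pi_D}$.

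**Concentrability.** Merge duplicate actions, and consider a path from $o$ to a state other than $\top,\bot$. It contains at most one choice at $o$, at most one choice at some $z_k$, and at most $m$ slow actions. It contains at most one fast action, because marked tail states cash out.

The product of the behavior probabilities along the path is thus at least $\omega^2(1-\omega)^m/3\ge\omega^2/4$. Summing over paths gives $d^\pi(s)\le4\omega^{-2}d^D(s)$. The same bound holds at $\top$ and $\bot$, since the first transition alone gives each of them data mass at least $\omega/4$. Every action has behavior probability at least $\omega$, so (3) holds with constant $4\omega^{-3}=C$.

**Conclusion.** The states $h_{k,b}$ have total data mass at most $(q+\omega)^m\le2q^m$. Since $n\le q^{-m}/100$, Lemma 6 applies. It gives error at least $\gamma^{2m+2}/6400>10^{-5}\gamma^{2m}$. ∎

### C.3 Initial distributions with full support

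Zhan et al. (2022) assume that $\mu_0$ has full support and is observed through samples. Theorem 2 also holds in that model, with $|\mathcal W|\le4$.

In the split MDP of Appendix C.1, each non-absorbing state has positive data mass and a depth, its distance from $o$ in the skeleton. Put $\phi(s)=B^{\operatorname{depth}(s)}d^D(s)$ on these states. For large $B$,
$$\nu(s)=\phi(s)-\gamma\sum_{\tilde s\text{ non-absorbing}}P^{\pi^*}(s|\tilde s)\phi(\tilde s)$$
is positive on all of them. Extend $\nu$ by $1$ on absorbing states and normalize it. Replace $\mu_0$ by $(1-\zeta)\mu_0+\zeta\nu$, and move data mass $\sqrt\zeta$ from $\top$ to each $h_{k,b}$.

On non-absorbing states, the occupancy of $\pi^*$ from $\nu$ is proportional to $\phi$. So $w^*$ does not vary within a block, and it depends only on $(\theta,\sigma)$.

As $\zeta\to0$, the concentrability ratios at the states $h_{k,b}$ tend to zero. The other ratios, the loss bound and the law of the samples converge to their previous values. The estimates used for Theorem 2 all have slack, so they persist for small $\zeta$.

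## D Proofs of Corollaries 1 and 2

**Corollary 1.** Recall that $\kappa\log N(\epsilon)=2\Phi(\ell)$. For $C\ge4$,
$$\Phi'(\ell)=\log C+\ell-\log(e\ell)\ge\log(C/2)+\ell/2\ge\tfrac12\log(C/\epsilon).$$
Thus $N$ is decreasing in $\epsilon$, and $N(e^{-6}\epsilon)\ge(C/\epsilon)^{6/\kappa}N(\epsilon)$. Moreover,
$$(C/\epsilon)^{4/\kappa}\ge e^2C^4\epsilon^{-2},\qquad(C/\epsilon)^{2/\kappa}\ge e^{2H}\ge e^2H^2.$$
So $n\ge N(e^{-6}\epsilon)\iota$ implies the sample condition of Theorem 1. Apply this with $\epsilon/36$ and note that $36e^6<10^5$. The lower bound is Theorem 2 applied with $10^5\epsilon$. ∎

**Corollary 2.** Define $\epsilon_n$ by $N(\epsilon_n)=n$. Put $\ell=\log(1/\epsilon_n)$ and $b_n=\sqrt{\kappa\log n}$. Then $b_n^2=\ell^2+2\ell\log(C/\ell)$, so $b_n=\ell+\log(C/\ell)+o(1)$. It follows that
$$\epsilon_n=(1+o(1))\,\frac C{b_n}\,e^{-b_n}.$$
Theorem 2 gives $R_n\ge10^{-5}\epsilon_n/5$.

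For the upper bound, take $\delta=1/n$ and $n'=n/\iota$. Corollary 1 gives $R_n\le10^5\epsilon_{n'}+1/n$. Since $\log\iota=O(\log\log n)$, we have $b_{n'}=b_n-o(1)$, and hence $\epsilon_{n'}/\epsilon_n\to1$. ∎

## E Proof of Proposition 2

Use the rewards and the notation $U$ of Appendix B.2. The states are $o,\top,\bot$ and two copies, *rare* and *common*, of a state $y$. The hypothesis is $\theta\in\{0,1,2\}$.

At $o$, action $\theta$ enters the rare copy with probability $\zeta$ and the common copy otherwise. The other actions always enter the rare copy. From $y$, the agent moves to $\top$ or $\bot$ with equal probability, except that at the rare copy every action other than $\theta$ moves to $\bot$. Hide the two copies in a block as in Appendix B.1.

We have $U=0$ at all non-absorbing states, so $V^*$ is the same in all instances. The policy $\pi^*\equiv\theta$ is optimal. Let $d^D(s,a)=d^{\pi^*}(s)/3$. Then $w^*(s,a)=3\cdot\mathbf 1\{a=\theta\}$, which gives the stated classes.

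Let $\tilde y$ be a fresh uniform label from the rare cell. By (7), the expected error is at least
$$\frac{\gamma^2}2\,\mathbb E\big[(1-\hat\pi(\theta|o))(1-\hat\pi(\theta|\tilde y))\big].$$
For any policy and any label, the products inside this expectation sum over $\theta$ to at least $1$.

With probability at least $1-n\zeta$, no sample starts at the rare copy. By Lemma 5, the joint law of the data and $\tilde y$, averaged over partitions, is then within total variation $n\zeta+(2n+1)^2/M$ of a law that does not depend on $\theta$. Some instance therefore has expected error at least
$$\frac{\gamma^2}2\Big(\frac13-n\zeta-\frac{(2n+1)^2}M\Big).$$
This is at least $\gamma^2/7$ for small $\zeta$ and large $M$. ∎
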